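# Clarke subgradients and alternate minimization via the Brezis-Ekeland-Nayroles functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the gradient flow of an arbitrary semiconvex, lower semicontinuous potential in a Hilbert space. When the equation is penalized by the Brezis-Ekeland-Nayroles functional, the state can be eliminated by a convex minimization. We prove that the gradients of the resulting smooth cost generate exactly the Clarke subdifferential of the original nonsmooth cost, with an estimate which is uniform in the potential and the dimension. As a consequence, alternate minimization finds approximately Clarke stationary controls. No smoothness, compactness, or constraint qualification is required of the potential.

## 1. Introduction

This paper deals with the optimal control problem

$$\min\{J(y)+R(u)\ :\ y'+\partial\phi(y)\ni u,\ \ y(0)=y_0\}.\tag{1.1}$$

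The control $u$ and the state $y$ map $[0,T]$ into a Hilbert space $H$. The target $J$ is smooth, and $R$ is convex and contains the control constraints. The potential $\phi$ is merely lower semicontinuous and convex up to a quadratic term. This covers parabolic obstacle problems, the total variation flow, the Stefan problem, and sweeping by translates of any closed convex set.

Let $S(u)$ be the state corresponding to $u$. The reduced cost $j(u):=J(S(u))$ is locally Lipschitz on $L^2(0,T;H)$, but in general neither convex nor differentiable. Local solutions of (1.1) are *Clarke stationary*, namely

$$0\in\partial R(u)+\partial j(u),\tag{1.2}$$

where $\partial j$ is the Clarke subdifferential. The difficulty is to compute elements of $\partial j(u)$, for the adjoint equation formally involves the second derivative of $\phi$.

Portinale & Stefanelli [22] replaced (1.1) by the minimization of

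$$E_\varepsilon(u,y):=J(y)+R(u)+\frac1\varepsilon G(u,y),$$

where $G\ge0$ is the functional of Brezis & Ekeland [6] and Nayroles [21], which vanishes exactly for $y=S(u)$. Under compactness assumptions, they proved the convergence of global minimizers. They also observed that $E_\varepsilon$ is separately convex and suggested minimizing it alternately in $u$ and $y$. This procedure need not find global minimizers, so their result does not say whether its output is related to (1.1).

We answer this question by studying

$$j_\varepsilon(u):=\inf_y\Big(J(y)+\frac1\varepsilon G(u,y)\Big),\tag{1.3}$$

whose evaluation is a convex problem for small $\varepsilon$. Our main result, Theorem 3.1, states that $j_\varepsilon\in C^{1,1}$ and that, at every control $u$,

$$\partial j(u)=\overline{\rm co}\,\big\{\text{weak limits of }\nabla j_{\varepsilon_n}(u_n)\ :\ \varepsilon_n\to0,\ u_n\to u\big\}.\tag{1.4}$$

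In the language of smoothing methods [9], the penalization is *gradient consistent*. It follows that alternate minimization leads to solutions of (1.2) (Theorem 4.1). For the usual control costs and $y_0\in D(\partial\phi)$, the number of convex subproblems needed to reach a given accuracy is polynomial, independently of the dimension. The exponent we obtain is very large, and we make no claim of practical efficiency.

The classical approach to (1.1) is to smooth the potential, see Barbu [2] and, in an abstract setting, Meinlschmidt, Meyer, & Walther [20]. Global minimizers then converge. However, we show in Subsection 4.1 that mollifying $\phi$ can violate (1.4), already in $H=\mathbb R^2$.

Finer results use the structure of specific constraints. Generalized derivatives and Clarke subgradients for the elliptic obstacle problem are due to Rauls & Ulbrich [23] and Rauls & Wachsmuth [24]. Directional differentiability is known for parabolic obstacle problems [10, 4] and has been analyzed for polyhedral sweeping processes [7]. See also [11] for semismoothness and [8] for necessary conditions for sweeping processes. We know of no previous approximation by convex problems which has been shown to satisfy (1.4) for general convex potentials, even in finite dimensions.

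In the static setting, Fenchel-gap penalization is the value-function penalty of bilevel optimization. For smooth data, it approximates the adjoint state by a difference of two states, an idea used in [25, 18]. Stationarity guarantees under linear constraints are given in [17]. Yang, Jiang, & Yue [26] show that such penalty iterations can converge to points which are not Clarke stationary, and restore stationarity by randomization for definable finite-dimensional problems.

The static mechanism rests on the symmetry of the linearized equation, which evolution problems lack. Its substitute here is a *reciprocity inequality* (Lemma 3.5), which compares the penalized problem with a second one posed backward in time. This is a nonlinear, finite-increment form of the classical fact that the adjoint of a linearized gradient flow is its time reversal (see [3] for a related use of time reversal). Its proof uses the self-duality of $G$, as developed by Ghoussoub [13], see also [1]. The second ingredient is a regularity estimate at the time scale $\varepsilon^2$, which makes up for the lack of coercivity of $G$ in $H^1$.

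Section 2 fixes the setting and proves two lemmas on approximate solutions. Formula (1.4) is established in Section 3. Section 4 treats alternate minimization, examples, and extensions.

## 2. Abstract setup

Let $H$ be a real separable Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $\mathcal H:=L^2(0,T;H)$, and set $H^1:=H^1(0,T;H)$. We assume the following throughout.

- **(A1)** $\phi:H\to(-\infty,\infty]$ is proper and lower semicontinuous, $y_0\in D(\phi)$, and $\varphi:=\phi+\frac\lambda2|\cdot|^2$ is $\mu$-strongly convex for some $\lambda\ge0$ and $\mu>0$. By adding a constant, we arrange that $\min\varphi=0$.
- **(A2)** $J:\mathcal H\to[0,\infty)$ has a Lipschitz gradient, and $R:\mathcal H\to[0,\infty]$ is proper, convex, and lower semicontinuous.

Let $M$ bound $|y_0|$, $\varphi(y_0)$, $\|\nabla J(0)\|$, ${\rm Lip}(\nabla J)$, and the norms of the controls under consideration. The letter $c$ denotes varying constants which depend **only on $T,\lambda,\mu,M$**. The parameter $0<\varepsilon\le\min\{1,T^2\}$ is always assumed small in terms of $T,\lambda,\mu$, and ${\rm Lip}(\nabla J)$.

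For $j$ locally Lipschitz, set

$$j^\circ(u;k):=\limsup_{v\to u,\ s\downarrow0}\frac{j(v+sk)-j(v)}s .$$

This function is upper semicontinuous, and $j^\circ(u;\cdot)$ is the support function of the weakly compact convex set $\partial j(u)$. By Lebourg's theorem, $j(v+h)-j(v)=\langle p,h\rangle$ for a Clarke subgradient $p$ at some point of $[v,v+h]$. See [12, Props. 2.1.1–2.1.2, Thm. 2.3.7]. The *Goldstein subdifferential* [15] is

$$\partial_\delta j(u):=\overline{\rm co}\bigcup_{\|v-u\|\le\delta}\partial j(v).$$

We will also use that a nonnegative function $g$ with $L$-Lipschitz gradient on a Hilbert space satisfies

$$\|\nabla g\|^2\le2Lg,\quad\text{so that }\sqrt g\text{ is }\sqrt{L/2}\text{-Lipschitz}.\tag{2.1}$$

### 2.1. Gradient flows

Set $\Lambda x:=x'-\lambda x$ and $\langle a,b\rangle_\lambda:=\int_0^T{\rm e}^{-2\lambda t}(a,b)\,dt$. Then

$$\langle\Lambda a,b\rangle_\lambda+\langle a,\Lambda b\rangle_\lambda=\big[{\rm e}^{-2\lambda t}(a,b)\big]_0^T\qquad\forall a,b\in H^1.\tag{2.2}$$

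For a proper, convex, lower semicontinuous $\psi\ge0$, define the Fenchel gap

$$\mathcal D_\psi(x,\eta):=\int_0^T{\rm e}^{-2\lambda t}\big(\psi(x)+\psi^*(\eta)-(\eta,x)\big)\,dt.$$

The integrand is nonnegative and vanishes exactly where $\eta\in\partial\psi(x)$. Dropping the index, we have

$$\mathcal D(x_1,\eta_2)+\mathcal D(x_2,\eta_1)=\mathcal D(x_1,\eta_1)+\mathcal D(x_2,\eta_2)+\langle\eta_1-\eta_2,x_1-x_2\rangle_\lambda.\tag{2.3}$$

Given $u\in\mathcal H$ and $x_0\in D(\psi)$, the problem $\Lambda x+\partial\psi(x)\ni u$, $x(0)=x_0$ has a unique solution $x\in H^1$ [5, Ch. III]. If $\tilde x$ is a solution with forcing $\tilde u$, the standard estimates read

$$\|x\|_\infty^2+\|x'\|^2+\psi(x(T))\le c\big(|x_0|^2+\psi(x_0)+\|u\|^2\big),\tag{2.4}$$

$$|x(t)-\tilde x(t)|\le c|x(s)-\tilde x(s)|+c\int_s^t|u-\tilde u|\qquad(s\le t).\tag{2.5}$$

Moreover, every $y\in H^1$ with $y(0)=x_0$ satisfies

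$$\|y-x\|_\infty^2\le c\,\mathcal D(y,u-\Lambda y).\tag{2.6}$$

Indeed, the pointwise gap is at least $\psi(y)-\psi(x)+(u-\Lambda y,x-y)\ge(\Lambda(y-x),y-x)$, and it suffices to integrate over $(0,t)$ with the weight.

The choice $\psi=\varphi$, $x_0=y_0$ defines $S(u)$. For $0<\tau\le1$, let $\varphi_\tau(x):=\min_w\big(\varphi(w)+|x-w|^2/2\tau\big)$ be the Moreau envelope. Let $A_\tau:=\nabla\varphi_\tau$, and let $S_\tau$ be the corresponding solution operator. Recall that $0\le\varphi_\tau\uparrow\varphi$ as $\tau\downarrow0$, that $\varphi_\tau^*=\varphi^*+\frac\tau2|\cdot|^2$, and that

$$(A_\tau x-A_\tau w,x-w)\ge\max\Big\{\tau|A_\tau x-A_\tau w|^2,\ \frac\mu{1+\mu}|x-w|^2\Big\}.\tag{2.7}$$

Furthermore, $\partial_\tau\varphi_\tau=-|A_\tau|^2/2$, and $|A_\tau x|$ is nonincreasing in $\tau$ while $\tau|A_\tau x|$ is nondecreasing. Hence

$$\tau|A_\tau|^2\le2(\varphi-\varphi_\tau),\qquad0\le\varphi_{\tau/2}-\varphi_\tau\le\tau|A_\tau|^2.\tag{2.8}$$

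Finally, for $\xi\in\partial\varphi(x)$ one has $(A_\tau w-\xi,w-x)\ge\tau(A_\tau w-\xi,A_\tau w)\ge-\tau|\xi|^2/4$. Together with (2.4), this gives

$$\|S_\tau(u)-S(u)\|_\infty\le c\sqrt\tau.\tag{2.9}$$

### 2.2. Approximate solutions

Extend $g\in\mathcal H$ by zero and set

$$\omega_\sigma(g):=\sup_{|s|\le\sigma}\|g(\cdot+s)-g\|_{L^2(\mathbb R;H)}.$$

This seminorm is at most $2\|g\|$, and it tends to zero with $\sigma$, uniformly on compact sets. It bounds the $L^2$ norms of $g$ on $(0,\sigma)$ and on $(T-\sigma,T)$. For $\xi\in H^1$, $g\in\mathcal H$, $\sigma>0$, and $0<\tau\le1$, we have

$$\|\xi\|_\infty^2+\sigma^{-1}\omega_\sigma(\xi)^2\le c\|\xi\|\,\|\xi\|_{H^1},\tag{2.10}$$

$$\tau|\langle\xi',g\rangle|\le c\,\omega_\tau(g)\big(\|\xi\|+\tau\|\xi'\|\big).\tag{2.11}$$

The bound on $\|\xi\|_\infty$ is standard. In $\omega_\sigma(\xi)^2$, the interior contributes at most $2\sigma\|\xi\|\|\xi'\|$ and the two ends at most $2\sigma\|\xi\|_\infty^2$. This proves (2.10).

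For (2.11), let $\hat g(t):=\tau^{-1}\int_{t-\tau}^tg$. Then $\hat g(0)=0$, and each of $\|g-\hat g\|$, $\tau\|\hat g'\|$, $\sqrt\tau|\hat g(T)|$ is at most $\omega_\tau(g)$. Integrate $\langle\xi',\hat g\rangle$ by parts and use (2.10).

In the next two lemmas, $\psi$ has a Lipschitz gradient. Its Lipschitz constant does not enter the estimates.

**Lemma 2.1 (Approximate chain rule).** *Let $x\in H^1$, $\xi=\nabla\psi(x)$, and $\eta\in\mathcal H$. For all $\sigma>0$,*

$$|\langle\eta-\xi,x'\rangle|\le\frac c\sigma\mathcal D(x,\eta)+\big(\omega_\sigma(\eta)+\omega_\sigma(\xi)\big)\|x'\|.$$

*Proof.* Extend $x$ by constants and $\xi,\eta$ by zero. By Fenchel's inequality,

$$(\eta(t),x(t\pm\sigma)-x(t))-\psi(x(t\pm\sigma))+\psi(x(t))$$

is bounded above by the pointwise gap at $t\in(0,T)$. Therefore

$$\pm\int_0^\sigma\!\!\int_0^T\big(\eta(t)-\xi(t\pm s),x'(t\pm s)\big)\,dt\,ds\le c\,\mathcal D(x,\eta).$$

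After a translation, the inner integral differs from $\langle\eta-\xi,x'\rangle$ by at most $(\omega_\sigma(\eta)+\omega_\sigma(\xi))\|x'\|$. ∎

**Lemma 2.2 (Comparison of velocities).** *Let $x_i,\eta_i\in H^1$ and $\xi_i=\nabla\psi(x_i)$ for $i=1,2$. Assume that $\mathcal D(x_i,\eta_i)\le c\varepsilon^2$ and that, for one choice of sign,*

$$\|x_1-x_2\|_\infty+\|\Lambda(x_1-x_2)\pm(\eta_1-\eta_2)\|\le c\varepsilon.$$

*Let $X>0$ bound $\|x_i'\|,\|\xi_i\|,\|\eta_i\|$, and let $B>0$ bound $\varepsilon^2\|\xi_i\|_{H^1},\varepsilon^2\|\eta_i\|_{H^1}$. Then*

$$\|x_1'-x_2'\|^2+\|\eta_1-\eta_2\|^2\le c\varepsilon^2+cB^{1/3}X.$$

*Proof.* By (2.2), $|\langle\eta_1-\eta_2,x_1-x_2\rangle_\lambda|\le c\varepsilon^2$. Hence (2.3) gives $\mathcal D(x_i,\eta_k)\le c\varepsilon^2$ for all four pairs $(i,k)$. Lemma 2.1 and (2.10), with $\sigma=\varepsilon^2B^{-1/3}X^{-1}$, yield

$$|\langle\eta_k-\xi_i,x_i'\rangle|\le cB^{1/3}X.$$

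Taking differences, $|\langle\eta_1-\eta_2,x_1'-x_2'\rangle|\le cB^{1/3}X$. The assertion follows since $\|x_1'-x_2'\pm(\eta_1-\eta_2)\|\le c\varepsilon$. ∎

## 3. Brezis-Ekeland-Nayroles principle and Clarke subgradients

For $u\in\mathcal H$ and $y\in H^1$ with $y(0)=y_0$, set $G(u,y):=\mathcal D_\varphi(y,u-\Lambda y)$. By (2.2),

$$G(u,y)=\int_0^T{\rm e}^{-2\lambda t}\big(\varphi(y)+\varphi^*(u-\Lambda y)-(u,y)\big)dt+\frac{{\rm e}^{-2\lambda T}}2|y(T)|^2-\frac12|y_0|^2.\tag{3.1}$$

We set $G=\infty$ for all other $y$. If $\phi$ is strongly convex, one can take $\lambda=0$ and obtains exactly the functional used in [22]. The exponential weight is the device of Ghoussoub & McCann [14] for semiconvex potentials. Since $\nabla\varphi^*$ is $1/\mu$-Lipschitz, $G(\cdot,y)$ has a $c$-Lipschitz gradient whenever it is finite.

Define $j_\varepsilon$ by (1.3), and measure the regularity of the data by

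$$\rho_\varepsilon(u):=\varepsilon+\omega_{\varepsilon^2}(u)+\big(\varphi(y_0)-\varphi_{\varepsilon^2}(y_0)\big)^{1/2}.$$

This tends to zero with $\varepsilon$, uniformly for $u$ in compact sets. It is $O(\varepsilon)$ if $u$ has bounded variation and $y_0\in D(\partial\phi)$.

**Theorem 3.1 (Gradient consistency).** *Assume (A1)–(A2).*

1. *The functional $j_\varepsilon$ has a $c/\varepsilon$-Lipschitz gradient on $\mathcal H$. For $\|u\|\le M$, one has $0\le j(u)-j_\varepsilon(u)\le c\varepsilon$ and $\|\nabla j_\varepsilon(u)\|\le c$.*
2. *For $\|u\|\le M$ and $\delta:=\rho_\varepsilon(u)^{1/128}$,*
$${\rm dist}\big(\nabla j_\varepsilon(u),\,\partial_{c\delta}j(u)\big)\le c\delta.\tag{3.2}$$
3. *Formula (1.4) holds at every $u\in\mathcal H$.*

Assertion 1 is elementary. It does not imply the others, since it allows $j_\varepsilon-j$ to oscillate with slope of order one at the scale $\varepsilon$. The next three subsections prepare the proof that this produces no spurious gradients.

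### 3.1. A regularized problem

Fix $\theta\in(0,1]$ and put

$$\tau:=\theta\varepsilon^2,\qquad\psi:=\varphi_\tau,\qquad A:=A_\tau,\qquad\mathcal D:=\mathcal D_\psi.$$

Given $f\in\mathcal H$ and $x_0\in H$, consider the problem with linear target

$$W_\tau(u):=\min\big\{\mathcal D(y,u-\Lambda y)+\langle f,y\rangle_\lambda\ :\ y\in H^1,\ y(0)=x_0\big\}.\tag{3.3}$$

In this subsection, $S_\tau$ refers to the initial datum $x_0$. With $\psi$ kept fixed, the sign of $\lambda$ plays no role here or in Section 2. This will allow us to reverse time.

**Lemma 3.2 (Optimality system).** *Problem (3.3) has a unique minimizer $y$, and there is $z\in H^1$ such that*

$$\Lambda y+Az=u,\qquad\Lambda z+Ay=u-f,\qquad y(0)=x_0,\qquad z(T)=y(T).\tag{3.4}$$

*If $(\tilde y,\tilde z)$ corresponds to $u+h$, then*

$$\|y-S_\tau(u)\|_\infty^2+\|z-y\|_\infty^2+\mathcal D(y,Az)+\mathcal D(z,Ay)\le c\|f\|^2,\tag{3.5}$$

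$$\mathcal D(y,A\tilde y)+\mathcal D(\tilde z,Az)\le c\|h\|^2.\tag{3.6}$$

*Moreover, $W_\tau$ has the $c$-Lipschitz gradient $\nabla W_\tau(u)={\rm e}^{-2\lambda t}(z-y)$.*

*Proof.* Written as in (3.1), the functional is differentiable and strongly convex on $\{y\in H^1:y(0)=x_0\}$. With $z:=\nabla\psi^*(u-\Lambda y)$, its Euler-Lagrange equation is

$$\langle Ay-u+f,w\rangle_\lambda-\langle z,\Lambda w\rangle_\lambda+{\rm e}^{-2\lambda T}(y(T),w(T))=0$$

for all $w\in H^1$ with $w(0)=0$. This gives $z\in H^1$ and (3.4).

By (2.3), for all $x,w\in\mathcal H$,

$$\mathcal D(x,Aw)+\mathcal D(w,Ax)=\langle Ax-Aw,x-w\rangle_\lambda.\tag{3.7}$$

The difference $p=z-y$ solves $-\Lambda p+Az-Ay=f$ with $p(T)=0$. Testing by ${\rm e}^{-2\lambda t}p$ on $(t,T)$ gives

$$\|p\|_\infty^2+\langle Az-Ay,p\rangle_\lambda\le c\|f\|^2.$$

Now (3.5) follows from (3.7) and (2.6).

Next, subtract the systems for $u+h$ and $u$. Test the first equation by $\tilde z-z$ and the second by $\tilde y-y$. By (2.2), the terms containing $\Lambda$ add up to ${\rm e}^{-2\lambda T}|\tilde y(T)-y(T)|^2\ge0$. Hence

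$$\langle A\tilde y-Ay,\tilde y-y\rangle_\lambda+\langle A\tilde z-Az,\tilde z-z\rangle_\lambda\le\langle h,\tilde y-y+\tilde z-z\rangle_\lambda.$$

By (2.7), this gives $\|\tilde y-y\|+\|\tilde z-z\|\le c\|h\|$, and then (3.6).

Finally, using $y$ as a competitor for $u+h$,

$$W_\tau(u+h)\le W_\tau(u)+\langle z-y,h\rangle_\lambda+c\|h\|^2.$$

Exchanging $u$ and $u+h$ gives the matching lower bound. ∎

**Lemma 3.3 (Regularity).** *Let $|x_0|+\psi(x_0)+\|u\|\le c$ and $\|f\|\le c\varepsilon$. Set*

$$\kappa:=\varepsilon+\omega_\tau(u)+\sqrt\tau|Ax_0|,\qquad X:=1+\|y'\|+\|z'\|+\|Ay\|+\|Az\|.$$

*Then $\psi(y(T))\le cX^2$ and*

$$\tau\|Ay\|_{H^1}+\tau\|Az\|_{H^1}+\sqrt\tau|Ay(T)|\le c(\kappa X)^{1/2},\tag{3.8}$$

$$X^{5/2}\le c\big(1+\kappa^{1/2}/\theta\big).\tag{3.9}$$

*In particular, $X^2\le c\theta^{-4/5}$.*

*Proof.* Write $\xi=Ay$ and $\zeta=Az$. Since $\Lambda y+Ay=u+\xi-\zeta$, estimate (2.4) and the equations (3.4) give

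$$X^2+\psi(y(T))\le c\big(1+\|\xi-\zeta\|^2\big).\tag{3.10}$$

By (2.7), (3.5), and (3.7), we have $\tau\|\xi-\zeta\|^2\le c\varepsilon^2$. Thus $\tau X^2\le c\varepsilon^2$.

Rewrite (3.4) as $y'+\zeta=g_1$ and $z'+\xi=g_2$, with $g_1=u+\lambda y$ and $g_2=u-f+\lambda z$. By (2.4) and (2.10), $\omega_\tau(S_\tau(u))\le c\sqrt\tau$. So (3.5) implies $\omega_\tau(g_i)\le c\kappa$.

By (2.7), the functions $\xi,\zeta$ belong to $H^1$, with $\tau|\xi'|^2\le(\xi',y')$ and $\tau|\zeta'|^2\le(\zeta',z')$. In particular, $\tau\|\xi'\|+\tau\|\zeta'\|\le X$, and $\sqrt\tau|\zeta(0)|\le cX$ by (2.10). Integrate the identity

$$(\xi,\zeta)'=(\xi',g_1-y')+(\zeta',g_2-z').$$

Using $\xi(T)=\zeta(T)$ and (2.11), we obtain

$$\tau|\xi(T)|^2+\tau^2\|\xi'\|^2+\tau^2\|\zeta'\|^2\le\tau(Ax_0,\zeta(0))+\tau\langle\xi',g_1\rangle+\tau\langle\zeta',g_2\rangle\le c\kappa X.$$

As also $\tau^2X^2\le c\varepsilon^2\le c\kappa X$, this proves (3.8).

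Apply Lemma 2.2 to the pairs $(y,\zeta)$ and $(z,\xi)$, with $B=c(\kappa X)^{1/2}/\theta$. Together with (3.10), it gives $X^2\le c+cB^{1/3}X$. Hence $X^3\le c+cB$, and (3.9) follows. The last assertion holds because $\kappa\le c$, by (2.1) applied to $\psi$. ∎

### 3.2. Removing the regularization

From now on, $x_0=y_0$ in (3.3). Let $G_\tau$ be the functional (3.1) with $\varphi_\tau$ in place of $\varphi$, and set

$$W_0(u):=\inf_y\big(G(u,y)+\langle f,y\rangle_\lambda\big).$$

The next lemma relies on the exponent $4/5$ in Lemma 3.3 being smaller than one.

**Lemma 3.4 (Regularization error).** *If $\|u\|\le c$ and $\|f\|\le c\varepsilon$, then $|W_\tau(u)-W_0(u)|\le c\varepsilon^2\theta^{1/5}$.*

*Proof.* Use the minimizer for $\tau$ as a competitor for $\tau/2$, and conversely. By (2.8), the formula for $\varphi_\tau^*$, the identity $u-\Lambda y=Az$, and Lemma 3.3,

$$|W_\tau(u)-W_{\tau/2}(u)|\le c\tau\theta^{-4/5}=c\varepsilon^2\theta^{1/5}.$$

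These bounds are summable along $2^{-n}\tau$. It remains to prove that $W_\tau(u)\to W_0(u)$ as $\tau\to0$, with $u$ and $f$ fixed.

The inequality $G_\tau(u,y)\le G(u,y)+\frac\tau2\|u-\Lambda y\|^2$ gives $\limsup W_\tau\le W_0$.

For the converse, let $y_\tau$ be the minimizers. By (3.5), both $\|y_\tau\|_\infty$ and $G_\tau(u,y_\tau)$ are bounded. For $0<s\le\sigma<T$, define $y^s_\tau(t):=y_\tau((t-s)^+)$ and $u^s:=u(\cdot-s)$, with $u$ extended by zero. The pointwise gap is nonnegative, $\lambda\ge0$, and $\varphi(y_0)+\varphi^*(\lambda y_0)<\infty$. Therefore

$$G_\tau(u^s,y^s_\tau)\le G_\tau(u,y_\tau)+o(1),$$

where $o(1)$ vanishes as $\sigma\to0$, uniformly in $\tau$ and $s$. By (2.1), we can replace $u^s$ by $u$ in this inequality. Continuity of translations, applied to ${\rm e}^{-2\lambda t}f$, also gives $\langle f,y_\tau^s-y_\tau\rangle_\lambda=o(1)$.

By convexity, the average $\bar y_\tau:=\sigma^{-1}\int_0^\sigma y_\tau^s\,ds$ then satisfies

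$$G_\tau(u,\bar y_\tau)+\langle f,\bar y_\tau\rangle_\lambda\le W_\tau(u)+o(1),\qquad\|\bar y_\tau'\|_\infty\le c/\sigma.$$

Fix $\sigma$ and choose a sequence $\tau\to0$ which realizes $\liminf W_\tau(u)$ and along which $\bar y_\tau\rightharpoonup\bar y$ in $H^1$. In (3.1), use $\varphi_\tau^*\ge\varphi^*$ and $\varphi_\tau\ge\varphi_{\tau_0}$ for $\tau\le\tau_0$. Weak lower semicontinuity, followed by monotone convergence as $\tau_0\to0$, gives $G(u,\bar y)\le\liminf G_\tau(u,\bar y_\tau)$. Thus $W_0\le\liminf W_\tau+o(1)$, and we let $\sigma\to0$. ∎

### 3.3. Reciprocity

Let $(y,z)$ and $(\tilde y,\tilde z)$ solve (3.4) for $u$ and $u+h$, respectively, and define

$$r:=A\tilde y+Az-u.$$

Two of the four equations can then be read backward in time:

$$-\Lambda y+A\tilde y=r,\qquad-\Lambda\tilde z+Az=r+f-h.\tag{3.11}$$

**Lemma 3.5 (Reciprocity).** *There exist $s\in[0,1]$ and $a,b\in H^1$ with*

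$$-\Lambda a+Ab=r+sf,\qquad-\Lambda b+Aa=r+sf-h,\qquad a(T)=y(T),\qquad a(0)=b(0),\tag{3.12}$$

*such that*

$$W_\tau(u+h)-W_\tau(u)\le\langle f,b-a\rangle_\lambda.\tag{3.13}$$

Subtracting the equations in (3.12) gives

$$\Lambda b+Ab=\Lambda a+Aa+h.\tag{3.14}$$

So $a$ and $b$ are exact *forward* flows of $\psi$, with the same initial value and with controls differing by $h$. The lemma thus bounds an increment of the penalized cost by an increment of an unpenalized one.

*Proof.* Consider the backward problem in which $h$ acts as the target,

$$V(g):=\min\big\{\mathcal D(x,g+\Lambda x)+\langle h,x\rangle_\lambda\ :\ x\in H^1,\ x(T)=y(T)\big\}.$$

The substitution $t\mapsto T-t$ turns it into a problem of the form (3.3) with $-\lambda$ in place of $\lambda$, up to the factor ${\rm e}^{-2\lambda T}$. By Lemma 3.2, its optimality system at $g=r+sf$ is (3.12), and

$$\frac d{ds}V(r+sf)=\langle f,b-a\rangle_\lambda.$$

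By the mean value theorem, it suffices to prove

$$W_\tau(u+h)-W_\tau(u)\le V(r+f)-V(r).\tag{3.15}$$

Set $d:=\tilde y-y$, $q:=\tilde z-\tilde y$, and $N:=\frac12{\rm e}^{-2\lambda T}|d(T)|^2$. Note that $d(0)=q(T)=0$.

By (3.11), the competitor $y$ gives

$$V(r)\le\mathcal D(y,A\tilde y)+\langle h,y\rangle_\lambda.$$

To bound $V(r+f)$ from below, take any admissible $x$ and let $\eta:=r+f+\Lambda x$. By (3.11), $\eta-Az=h+\Lambda(x-\tilde z)$. Hence (2.3) and (2.2) give

$$\begin{aligned}0&\le\mathcal D(x,\eta)+\mathcal D(\tilde z,Az)+\langle\eta-Az,x-\tilde z\rangle_\lambda\\&\le\mathcal D(x,\eta)+\mathcal D(\tilde z,Az)+\langle h,x-\tilde z\rangle_\lambda+N.\end{aligned}$$

Minimizing in $x$ and combining the two bounds, we find

$$V(r+f)-V(r)\ge\langle h,d+q\rangle_\lambda-\mathcal D(\tilde z,Az)-\mathcal D(y,A\tilde y)-N.\tag{3.16}$$

On the other hand, the pointwise gap of $(x,Aw)$ equals $\psi(x)-\psi(w)-(Aw,x-w)$. All values of $\psi$ therefore cancel in the following sum:

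$$\begin{aligned}&\mathcal D(\tilde y,A\tilde z)-\mathcal D(y,Az)+\mathcal D(\tilde z,Az)+\mathcal D(y,A\tilde y)\\&\quad=\langle A\tilde z-Az,q\rangle_\lambda+\langle A\tilde y-Az,d\rangle_\lambda\\&\quad=\langle h-\Lambda d,q\rangle_\lambda+\langle h-f-\Lambda(d+q),d\rangle_\lambda\\&\quad=\langle h,d+q\rangle_\lambda-\langle f,d\rangle_\lambda-N.\end{aligned}$$

Here we used (3.4) and then (2.2). Since

$$W_\tau(u+h)-W_\tau(u)=\mathcal D(\tilde y,A\tilde z)-\mathcal D(y,Az)+\langle f,d\rangle_\lambda,$$

this increment equals the right-hand side of (3.16). This proves (3.15). ∎

### 3.4. Proof of Theorem 3.1

**Ad 1.** The functional $\varepsilon j_\varepsilon$ is an infimum of functions with $c$-Lipschitz gradient, so it is $c$-semiconcave. To see that it is $c$-semiconvex, decompose

$$\begin{aligned}\varepsilon J(y)+G(u,y)+\tfrac1\mu\|u\|_\lambda^2&=\Big(G(u,y)+\langle u,y\rangle_\lambda-\tfrac\mu2\|y\|_\lambda^2\Big)\\&\quad+\Big(\varepsilon J(y)+\tfrac\mu4\|y\|_\lambda^2\Big)+\tfrac1\mu\big\|u-\tfrac\mu2y\big\|_\lambda^2.\end{aligned}$$

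For small $\varepsilon$, each of the three terms is jointly convex, and minimizing in $y$ preserves convexity. As $0\le j_\varepsilon\le j$, the functional $j_\varepsilon$ is also continuous. A continuous function on a Hilbert space which is $c$-semiconvex and $c$-semiconcave has a $c$-Lipschitz gradient [19].

Suppose that $J(y)+G(u,y)/\varepsilon\le j(u)+\varepsilon^2$, and let $m:=\|y-S(u)\|_\infty$. By (2.6), $m^2\le c\varepsilon(m+m^2+\varepsilon^2)$, so that

$$\|y-S(u)\|_\infty\le c\varepsilon.\tag{3.17}$$

This gives $j_\varepsilon\ge j-c\varepsilon$. By (2.5), $j$ is $c$-Lipschitz on the bounded sets in question. Hence $|j_\varepsilon(u+h)-j_\varepsilon(u)|\le c\varepsilon$ for $\|h\|=\varepsilon$, and $\|\nabla j_\varepsilon(u)\|\le c$ follows.

**Ad 2.** By assertion 1, we may assume that $\rho:=\rho_\varepsilon(u)\le1$. Note that $\varepsilon\le\rho=\delta^{128}$. We will show that for every $\|h\|\le\varepsilon$ there is a control $v$ with

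$$\|v-u\|\le c\delta,\qquad j_\varepsilon(u+h)-j_\varepsilon(u)\le j(v+h)-j(v)+c\varepsilon\delta^2.\tag{3.18}$$

*Step 1: Linearization of the target.* Set $f:=\varepsilon\,{\rm e}^{2\lambda t}\nabla J(S(u))$ and $J_0:=j(u)-\varepsilon^{-1}\langle f,S(u)\rangle_\lambda$. Then $\|f\|\le c\varepsilon$ and

$$|J(x)-J_0-\varepsilon^{-1}\langle f,x\rangle_\lambda|\le c\varepsilon^2\qquad\text{whenever }\|x-S(u)\|\le c\varepsilon.\tag{3.19}$$

Estimate (3.17) holds both for $J$ and for its linearization. So only such $x$ matter in the infima defining $j_\varepsilon(u+h)$ and $W_0(u+h)$. With Lemma 3.4, we get for all $\theta\in(0,1]$ and $\|h\|\le\varepsilon$

$$|j_\varepsilon(u+h)-J_0-\varepsilon^{-1}W_\tau(u+h)|\le c\varepsilon(\varepsilon+\theta^{1/5}).\tag{3.20}$$

Choose $\theta:=\delta^{10}$, fix $h$, and take $a,b$ from Lemma 3.5. Then

$$j_\varepsilon(u+h)-j_\varepsilon(u)\le\varepsilon^{-1}\langle f,b-a\rangle_\lambda+c\varepsilon\delta^2.\tag{3.21}$$

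*Step 2: The six trajectories are close.* By (3.5) and (2.5), the curves $y,z,\tilde y,\tilde z$ are uniformly within $c\varepsilon$ of $S_\tau(u)$. By (3.11) and (3.6),

$$\mathcal D(y,r+\Lambda y)=\mathcal D(y,A\tilde y)\le c\varepsilon^2.$$

The time-reversed forms of (2.6), (2.5), and (3.5) then show that $y,a,b$ are within $c\varepsilon$ of the solution of $-\Lambda x+Ax=r$, $x(T)=y(T)$. Thus all six curves are uniformly within $c\varepsilon$ of $S_\tau(u)$.

*Step 3: The control driving $a$ is close to $u$.* Apply Lemma 3.3 to $(y,z)$ and $(\tilde y,\tilde z)$. By (2.8), $\kappa\le c\rho$. Since $\rho^{1/2}\le\theta$, we get $X\le c$. Hence (3.8) and (2.10) give, for $x\in\{y,z,\tilde y,\tilde z\}$,

$$\tau\|Ax\|_{H^1}\le c\delta^{64},\qquad\omega_\tau(Ax)\le c\delta^{32}.$$

Recall that $r=A\tilde y+Az-u$. The data of the backward system (3.12) therefore satisfy

$$|y(T)|+\psi(y(T))+\|r+sf\|\le c,\qquad\varepsilon+\omega_\tau(r+sf)+\sqrt\tau|Ay(T)|\le c\delta^{32}.$$

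Now apply Lemma 3.3 to the time reversal of (3.12), where $h$ plays the role of $f$. Here $\kappa^{1/2}\le c\delta^{16}\le c\theta$, so again $X\le c$. Dividing (3.8) by $\theta$, we conclude that each of the six curves satisfies

$$\|x'\|+\|Ax\|\le c,\qquad\varepsilon^2\|Ax\|_{H^1}\le c\delta^6.$$

Subtracting (3.11) from (3.12) gives

$$\Lambda(a-y)-(Ab-A\tilde y)=-sf,\qquad\Lambda(b-\tilde z)-(Aa-Az)=(1-s)f.$$

By (3.6) and the time-reversed (3.5), the gaps of the four pairs

$$(a,Ab),\quad(y,A\tilde y),\quad(b,Aa),\quad(\tilde z,Az)$$

are at most $c\varepsilon^2$. So Lemma 2.2 applies to the first two pairs and to the last two, with $B=c\delta^6$. It yields $\|a'-y'\|+\|Aa-Az\|\le c\delta$. Consequently, $w:=\Lambda a+Aa$ satisfies

$$\|w-u\|=\|\Lambda(a-y)+Aa-Az\|\le c\delta.$$

*Step 4: Restoring the initial value.* By (3.14), $a$ and $b$ are driven by $w$ and $w+h$. Their common initial value is within $c\varepsilon$ of $y_0$, and we remove this discrepancy by a short feedback. Let $t_0:=\sqrt\varepsilon$, and let $\hat a$ solve

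$$\Lambda\hat a+A\hat a=v:=w+\varepsilon^{-1}1_{(0,t_0)}(a-\hat a),\qquad\hat a(0)=y_0.$$

Monotonicity gives $|a(t)-\hat a(t)|\le c\varepsilon\,{\rm e}^{-t/\varepsilon}$ on $[0,t_0]$. Hence $\|v-w\|\le c\sqrt\varepsilon$ and $\|v-u\|\le c\delta$.

We have $\hat a=S_\tau(v)$, and we put $\hat b:=S_\tau(v+h)$. By (2.5),

$$|b-a|+|\hat b-\hat a|\le c\sqrt{t_0}\,\|h\|\le c\varepsilon^{5/4}\qquad\text{on }[0,t_0].$$

It follows that $|a-\hat a|+|b-\hat b|\le c\varepsilon^{5/4}$ at time $t_0$. This bound persists on $[t_0,T]$, where $v=w$. Since $\sqrt\tau=\varepsilon\delta^5$, estimate (2.9) and Step 2 now give

$$\|S(v+h)-S(v)-(b-a)\|_\infty\le c\varepsilon\delta^2,\qquad\|S(v)-S(u)\|_\infty\le c\varepsilon.$$

Applying (3.19) to $S(v)$ and $S(v+h)$, we deduce (3.18) from (3.21).

*Step 5: Conclusion.* Given $\|k\|=1$, take $h=\varepsilon\delta k$ in (3.18) and divide by $\varepsilon\delta$. Assertion 1 and Lebourg's theorem yield

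$$\langle\nabla j_\varepsilon(u),k\rangle\le\sup_{p\in\partial_{c\delta}j(u)}\langle p,k\rangle+c\delta.$$

As $\partial_{c\delta}j(u)$ is closed and convex, this is equivalent to (3.2).

**Ad 3.** If $u_n\to u$ and $\varepsilon_n\to0$, then $\rho_{\varepsilon_n}(u_n)\to0$. By (3.2) and the upper semicontinuity of $j^\circ$, every weak limit $p$ of $\nabla j_{\varepsilon_n}(u_n)$ satisfies $\langle p,k\rangle\le j^\circ(u;k)$ for all $k$. Thus $p\in\partial j(u)$.

Conversely, fix $k$, and choose $v_n\to u$ and $s_n\downarrow0$ realizing $j^\circ(u;k)$. Let $\varepsilon_n:=s_n^2$. By assertion 1 and the mean value theorem, there are $u_n\in[v_n,v_n+s_nk]$ with

$$\langle\nabla j_{\varepsilon_n}(u_n),k\rangle\to j^\circ(u;k).$$

These gradients are bounded, so a subsequence converges weakly. The two closed convex sets in (1.4) therefore have the same support function. ∎

## 4. Alternate minimization

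We now turn to the procedure suggested in [22]. The partial infima need not be attained, so we work with quasiminimizers. Starting from $u^0\in D(R)$, choose successively $y^n$ and $u^{n+1}$ such that

$$E_\varepsilon(u^n,y^n)\le\inf E_\varepsilon(u^n,\cdot)+\varepsilon^2,\qquad E_\varepsilon(u^{n+1},y^n)\le\inf E_\varepsilon(\cdot,y^n)+\varepsilon^2.$$

Both problems are convex for small $\varepsilon$, even if $J$ is not. Stop at the first $n$ for which

$$E_\varepsilon(u^{n+1},y^n)\ge E_\varepsilon(u^n,y^n)-2\varepsilon^2,$$

and return $(u_\varepsilon,y_\varepsilon):=(u^n,y^n)$.

In this section, $R$ has bounded sublevels. The constant $M$ also bounds $m_0:=j(u^0)+R(u^0)+1$ and the norms on $\{R\le m_0\}$.

**Theorem 4.1 (Alternate minimization).** *Assume (A1)–(A2).*

1. *The procedure stops after at most $c/\varepsilon^2$ iterations, and $\|y_\varepsilon-S(u_\varepsilon)\|_\infty\le c\varepsilon$. There is $\hat u_\varepsilon$ with $\|\hat u_\varepsilon-u_\varepsilon\|\le c\varepsilon^{3/2}$ such that, for $\delta_\varepsilon:=\rho_\varepsilon(u_\varepsilon)^{1/128}$,*
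$${\rm dist}\big(0,\ \partial R(\hat u_\varepsilon)+\partial_{c\delta_\varepsilon}j(\hat u_\varepsilon)\big)\le c\delta_\varepsilon.\tag{4.1}$$
2. *Every strong limit point of $u_\varepsilon$ as $\varepsilon\to0$ is Clarke stationary. If $R$ has compact sublevels, such limit points exist and $\delta_\varepsilon\to0$.*
3. *Let $R(u)=\int_0^T\ell(u)\,dt$, where $\ell:H\to[0,\infty]$ is proper, lower semicontinuous, and $\alpha$-strongly convex. Then $\omega_{\varepsilon^2}(u_\varepsilon)\le c\varepsilon^{1/6}$, with $c$ also depending on $\alpha$. In particular, $\delta_\varepsilon\to0$ without any compactness assumption.*

Assertion 3 covers quadratic control costs with pointwise convex constraints. If in addition $\partial\varphi(y_0)$ has an element of norm at most $M$, it gives $\delta_\varepsilon\le c\varepsilon^{1/768}$. Accuracy $\delta$ in (4.1) is then reached after a number of convex minimizations which is polynomial in $1/\delta$, uniformly in $H$ and $\phi$. For general Lipschitz functions accessed through a first-order oracle, no deterministic dimension-free bound is possible [16]. Here the convex subproblems exploit the structure of the equation.

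*Proof.* **Ad 1.** We have $0\le E_\varepsilon(u^0,y^0)\le m_0$, and every nonterminal iteration lowers $E_\varepsilon(u^n,y^n)$ by at least $\varepsilon^2$. This bounds both the number of iterations and $\|u_\varepsilon\|$. The estimate on $y_\varepsilon$ is (3.17).

The function $g:=J(y_\varepsilon)+G(\cdot,y_\varepsilon)/\varepsilon$ is convex and has a $c/\varepsilon$-Lipschitz gradient. Moreover, $g-j_\varepsilon$ is nonnegative, and its value at $u_\varepsilon$ is at most $\varepsilon^2$. By (2.1),

$$\|\nabla g(u_\varepsilon)-\nabla j_\varepsilon(u_\varepsilon)\|\le c\sqrt\varepsilon.$$

By the stopping rule, $u_\varepsilon$ minimizes $R+g$ up to $3\varepsilon^2$. Let $\hat u_\varepsilon$ minimize $R+g+\|\cdot-u_\varepsilon\|^2/2\varepsilon$. Then $\|\hat u_\varepsilon-u_\varepsilon\|^2\le6\varepsilon^3$ and

$$(u_\varepsilon-\hat u_\varepsilon)/\varepsilon\in\partial R(\hat u_\varepsilon)+\nabla g(\hat u_\varepsilon).$$

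Hence there is $q_\varepsilon$ with

$$q_\varepsilon\in\partial R(\hat u_\varepsilon),\qquad\|q_\varepsilon+\nabla j_\varepsilon(\hat u_\varepsilon)\|\le c\sqrt\varepsilon.\tag{4.2}$$

Since $\rho_\varepsilon(\hat u_\varepsilon)\le c\rho_\varepsilon(u_\varepsilon)$, estimate (3.2) gives (4.1).

**Ad 2.** Let $u_\varepsilon\to u$ along a sequence. By (4.2), the $q_\varepsilon$ are bounded, so a subsequence converges weakly to some $q\in\partial R(u)$. Formula (1.4) gives $-q\in\partial j(u)$. The second statement follows from $R(u_\varepsilon)\le m_0$.

**Ad 3.** We first show that

$$\omega_{\varepsilon^2}(\nabla j_\varepsilon(u))\le c\varepsilon^{1/6}\qquad\text{for all }\|u\|\le c.\tag{4.3}$$

Estimate (3.20) did not use any regularity of $u$. With $\theta=\varepsilon^{5/3}$, it says that $j_\varepsilon-W_\tau/\varepsilon$ oscillates by at most $c\varepsilon^{4/3}$ on the ball of radius $\varepsilon$ about $u$. The gradient of this difference is $c/\varepsilon$-Lipschitz. Taking increments of length $\varepsilon^{7/6}$, we obtain

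$$\|\nabla j_\varepsilon(u)-p\|\le c\varepsilon^{1/6},\qquad p:={\rm e}^{-2\lambda t}(z-y)/\varepsilon.$$

By (3.5) and Lemma 3.3, $\|p\|\le c$ and $\|p\|_{H^1}\le c\theta^{-2/5}/\varepsilon=c\varepsilon^{-5/3}$. Now (2.10) gives (4.3).

By (4.2), we also have $\omega_{\varepsilon^2}(q_\varepsilon)\le c\varepsilon^{1/6}$. Furthermore, $\hat u_\varepsilon=\nabla\ell^*(q_\varepsilon)$ a.e., and $\nabla\ell^*$ is $1/\alpha$-Lipschitz. The bounds on $\hat u_\varepsilon$ and $q_\varepsilon$ imply $|\nabla\ell^*(0)|\le c$. Therefore

$$\omega_{\varepsilon^2}(\hat u_\varepsilon)\le\alpha^{-1}\omega_{\varepsilon^2}(q_\varepsilon)+c\varepsilon\le c\varepsilon^{1/6},$$

and the same bound follows for $u_\varepsilon$. ∎

### 4.1. Two examples

In both examples, $H=\mathbb R^2$ and $y_0=0$.

*Mollification of the potential is not gradient consistent.* Take

$$\phi(x)=\phi_0(x)+|x_2|,\qquad\phi_0(x)=\tfrac12(x_1^4+x_2^4)^{1/2},\qquad J(y)=\tfrac12\int_0^T(y_1+1)^2dt.$$

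For $\gamma>0$, let $p_\gamma$ solve $-p'+\gamma p=1$ with $p(T)=0$.

If $y=S(v)$, then $|y_2|'\le|v_2|-1$ a.e. on $\{y_2\ne0\}$. This set therefore has measure at most $\|v_2\|_{L^1}$. The first equation reads $y_1'+y_1=v_1+n(y)$, where $n(x):=x_1-\partial_1\phi_0(x)$ is Lipschitz and vanishes for $x_2=0$. By (2.5),

$$\|n(S(v))-n(S(\tilde v))\|_{L^1}\le c(\|v\|+\|\tilde v\|)\|v-\tilde v\|.$$

Hence $j$ is strictly differentiable at $0$, and $\partial j(0)=\{(p_1,0)\}$.

Now convolve $\phi$ with any smooth radial mollifier. By symmetry, the origin is still an equilibrium and the Hessian there is diagonal. Its first entry is half the Laplacian of the mollified $\phi_0$, which equals

$$\gamma=\frac1{2\pi}\int_0^{2\pi}(\cos^4s+\sin^4s)^{1/2}\,ds<1.$$

The smoothed reduced cost thus has gradient $(p_\gamma,0)\notin\partial j(0)$ at $u=0$, whatever the radius of mollification. For $R(u)=\frac12\|u-(p_\gamma,0)\|^2$, the control $u=0$ is critical for every mollified problem and is not Clarke stationary.

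*Clarke stationarity cannot be replaced by the absence of descent directions.* Let $\phi$ be $\frac12|\cdot|^2$ plus the indicator function of $[0,\infty)^2$, and let $J(y)=\frac12\|y-(1,1)\|^2$. Let $R$ be the indicator function of the constant controls $(s,-s)$ with $|s|\le1$. Along these controls,

$$j=T-|s|\int_0^T(1-{\rm e}^{-t})\,dt+O(s^2),$$

so $s=0$ is a strict local maximizer. Start from $u^0=0$. By convexity and symmetry, $y^0$ can be chosen with equal components. Then $s\mapsto E_\varepsilon((s,-s),y^0)$ is even and convex, and the procedure returns $u_\varepsilon=0$ for every $\varepsilon$.

### 4.2. Nonpotential and doubly nonlinear flows

Theorems 3.1 and 4.1 also hold for

$$y'-Ly+\partial\phi(y)\ni u,$$

where $L$ is a bounded linear operator with $L^*=-L$. It suffices to redefine $\Lambda y:=y'-\lambda y-Ly$ and to let the constants depend on $\|L\|$. Identity (2.2) is unchanged, the term $Ly$ is estimated like $\lambda y$, and time reversal replaces $(\lambda,L)$ by $(-\lambda,-L)$.

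Next, consider the doubly nonlinear flow

$$\partial\chi(x')+Qx\ni g,$$

with $Q$ bounded, symmetric, and coercive, and $\chi$ proper, convex, and lower semicontinuous. As in [20], the driving force $y=g-Qx$ solves $y'+Q\,\partial\chi^*(y)\ni g'$. This is the gradient flow of $\chi^*$ for the scalar product $(Q^{-1}\cdot,\cdot)$. Both theorems apply, with control $u=g'$, a target depending on $y$, and a prescribed $y(0)\in D(\chi^*)$. Rate-independent systems with quadratic energy are included.

The proofs use that the potential is independent of time and that the target is smooth on $L^2(0,T;H)$, so terminal costs are not covered. Throughout, $\partial j$ is the subdifferential on the whole of $\mathcal H$, and restrictions on the controls enter through $R$.
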